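# How long must short lists be? Reach and safe applications in markets with many tiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the large-market model of Beyhaghi, Saban and Tardos, doctors and hospitals are divided into quality tiers, and each doctor chooses selfishly which $K$ hospitals to list. We ask how large $K$ must be to guarantee that every equilibrium loses at most an $\varepsilon$ fraction of the optimal welfare. We allow any number of tiers, each with equally many doctors and hospitals, and suppose that values drop by at least a $\gamma$ fraction from one tier to the next. For small $\varepsilon$, uniformly in $\gamma$, the answer is

$$\Theta\!\left(\ln^2\frac1\varepsilon+\frac{\ln(1/\varepsilon)}{\max\{\gamma,\varepsilon\}}\right).$$

The first term is needed even if doctors apply only within their own tier. The second is the cost of selfish choice, and comes from a cascade of "reach" and "safe" applications that amplifies vacancies down the market. With no assumption on the gaps between tiers, the worst equilibrium loss is $(1+o(1))\ln K/K$.

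## 1 Introduction

A clearinghouse that runs deferred acceptance [8] often limits applicants to $K$ choices. An applicant must then divide her list among positions at her own level, "reach" positions above it, and "safe" positions below it. Beyhaghi, Saban and Tardos [4] study this decision in a large market with two tiers of doctors and hospitals. They show that equilibrium welfare is at least half of the optimum, provided that each tier is balanced and the high tier is worth at least $e/(e-1)$ times the low one.

This guarantee does not improve with $K$, so it does not tell a designer how long the lists should be. The assumption on values also raises a question. A safe application costs little when the next tier is almost as good, so one might expect closely spaced tiers to be harmless. Does the gap between tiers affect the list length that a market needs?

**Our Results.** We keep the model of [4], including its large-market approximation and balanced tiers, but allow any number of tiers of any sizes. A market is *$\gamma$-separated* if each tier is worth at most $1-\gamma$ times the tier above it. Let $\mathrm{Loss}(K,\gamma)$ be the supremum of the fraction of optimal welfare lost in an equilibrium of such a market. Our main result, Theorem 5.3, is that the list length needed for $\mathrm{Loss}(K,\gamma)\le\varepsilon$ has the order displayed in the abstract. It follows from two finer estimates.

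**Sensitivity to the gap between tiers.** Let $L=L(K,\gamma)$ be the positive root of

$$L^2+\frac L\gamma=K. \tag{1}$$

Theorems 4.2 and 5.1 show that, for an absolute constant $c>0$,

$$c\min\Big\{e^{-L},\frac1{K(L+2)}\Big\}\le \mathrm{Loss}(K,\gamma)\le (e/\gamma)^{64}e^{-L}.$$

Hence $\mathrm{Loss}(K,\gamma)=e^{-(1+o(1))L}$ whenever $\gamma\gg\ln K/K$.

For comparison, forcing doctors to apply within their own tier loses $\Theta(e^{-\sqrt K})$. For fixed $\gamma$, selfish choice increases this loss by at most a constant factor, however many tiers there are. The exponent remains $(1+o(1))\sqrt K$ as long as $\gamma\gg 1/\sqrt K$. For $\ln K/K\ll\gamma\ll1/\sqrt K$, it falls to $(1+o(1))\gamma K$.

**Worst case over all markets.** Every equilibrium of every market loses at most $(2+\ln(K/2))/K$ (Theorem 4.1). This bound is asymptotically tight, including its leading constant, whenever $\gamma=o(\ln K/K)$ (Theorem 5.2). Thus free choice can raise the required list length from order $\ln^2(1/\varepsilon)$ to order $\varepsilon^{-1}\ln(1/\varepsilon)$.

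**Cascades.** In our lower bounds, vacancies in one tier attract reach applications from a lower tier. These displace applications at the doctors' own level, so more doctors end up at safe hospitals. They leave more vacancies behind, and the process repeats. Many tiers are needed for this: if $\gamma\ge K^{-O(1)}$ and there are $o(\sqrt K/\ln K)$ tiers, the loss is at most $e^{-(1-o(1))\sqrt K}$ (Proposition 4.4).

**Related Literature.** The closest work is [4], whose large-market approximation is due to Arnosti [2]. Arnosti [2, 3], Beyhaghi and Tardos [5], Kanoria, Min and Qian [10], and Faenza and Vuorinen [7] study the number of matches when short lists are drawn at random. The $e^{-\sqrt K}$ scale for a single balanced tier appears in [10]. These results do not involve a strategic choice among tiers.

A single doctor's decision is an instance of the simultaneous search problem of Chade and Smith [6]. The backward recursion and exchange comparisons that we use are standard for that problem. Gimbert, Mathieu and Mauras [9] study existence, multiplicity and computation of equilibria with limited applications. Agarwal and Cole [1] construct approximate equilibria with polylogarithmically many proposals in a model with public ratings and private scores. Our upper bounds instead cover all equilibria. They follow the usual price of anarchy method of summing deviation inequalities, as in Vetta [11].

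## 2 Model

A market has tiers $1,\dots,m$ with values $v_1>\dots>v_m>0$, and we put $v_{m+1}=0$. Tier $i$ contains a mass $h_i>0$ of doctors and the same mass of hospitals, each with one position. Everyone prefers higher tiers, meaning those with smaller index. Preferences within a tier are independent and uniformly random. For $\gamma\in(0,1)$, the market is $\gamma$-separated if $v_{i+1}\le(1-\gamma)v_i$ for all $i$.

An agent matched to a partner in tier $j$ receives $v_j$, and an unmatched agent receives $0$. Social welfare is the sum over both sides. With $V=\sum_ih_iv_i$, its optimum is $2V$, which full lists achieve. The *loss* of an outcome is one minus its welfare divided by $2V$. Equivalently, it is the total value of the unmatched agents divided by $2V$.

A doctor lists her favorite hospitals within each tier, so a *list* is described by a sequence of tiers $j_1\le\dots\le j_K$. Hospitals rank all doctors truthfully, and doctor-proposing deferred acceptance determines the matching.

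**Equilibrium analysis.** We take the large-market approximation of [2, 4] as the definition of the game. Put

$$\varphi(\lambda)=\frac{1-e^{-\lambda}}\lambda,\qquad \varphi(0)=1.$$

This function is decreasing and satisfies $1/(1+\lambda)\le\varphi(\lambda)\le1/\lambda$.

Let $\lambda_{ij}$ be the mean number of proposals that a tier $j$ hospital receives from tier $i$ doctors. Let $a_{ij}$ be the fraction of tier $j$ hospitals not taken by doctors of tiers $1,\dots,i$, with $a_{0j}=1$. Each application from tier $i$ to tier $j$ is accepted independently with probability $p_{ij}$, where

$$a_{ij}=a_{i-1,j}e^{-\lambda_{ij}},\qquad p_{ij}=a_{i-1,j}\,\varphi(\lambda_{ij})=\int_0^1a_{i-1,j}^{1-s}\,a_{ij}^{s}\,ds\ \ge a_{ij}. \tag{2}$$

If tier $i$ doctors draw their lists from a distribution $\sigma_i$, counting proposals gives

$$h_j\lambda_{ij}=h_i\,\mathbb E_{\sigma_i}\sum_{n:\,j_n=j}\ \prod_{n'<n}(1-p_{ij_{n'}}). \tag{3}$$

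The mass of tier $i$ doctors matched in tier $j$ is then $h_j\lambda_{ij}p_{ij}=h_j(a_{i-1,j}-a_{ij})$.

The *outcome* of a list is the value of its best accepted application, or $0$ if there is none. Its *utility* is the expected outcome. An *equilibrium* is a solution of (2) and (3) in which every list in the support of $\sigma_i$ maximizes utility given the probabilities $p_{ij}$. These are the symmetric equilibria of [4].

Suppose that all doctors send $k$ applications, all within their own tier. Then (3) becomes Arnosti's equation $(1-\varphi(\lambda))^k=e^{-\lambda}$. We write it as $\kappa(\lambda)=k$, where

$$\kappa(\lambda)=\frac{\lambda}{-\ln(1-\varphi(\lambda))},\qquad \lambda-1\le\frac{\kappa(\lambda)}\lambda\le\lambda+1. \tag{4}$$

The inequalities follow from $p\le-\ln(1-p)\le p/(1-p)$. Since $\kappa(\lambda)/\lambda$ is increasing, the solution is unique, and $|\lambda-\sqrt k|\le1$. With $k=K$, this *simple application system* therefore has loss $\Theta(e^{-\sqrt K})$.

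## 3 Existence and Structure of Equilibrium

We use two elementary facts about a tier $i$ doctor. First, adding an application to tier $j$ to a list with outcome $Y$ raises its utility by $p_{ij}\mathbb E(v_j-Y)^+$.

Second, consider sequences of applications in any order, where the doctor receives the first acceptance. Sorting a sequence never lowers its utility. Placing $j$ in front of a sequence of utility $U$ gives utility

$$U+p_{ij}(v_j-U). \tag{5}$$

This is nondecreasing in $U$. Hence a list is optimal if, read from its last entry backwards, it maximizes (5) at every step.

**Lemma 3.1.** *An equilibrium exists. Every list used in an equilibrium has outcome $0$ with positive probability, and for each $n$ its last $n$ entries form an optimal list of length $n$.*

*Proof.* Restrict $\lambda_{ij}$ to $[0,Kh_i/h_j]$. Map $(\sigma,\lambda)$ to the mixed best responses to $p(\lambda)$, together with the intensities given by the right side of (3). This correspondence has a closed graph and nonempty convex values, so Kakutani's theorem gives an equilibrium.

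Suppose that a list in use has an entry with $p_{ij}=1$. The first such entry is reached with positive probability, so $\lambda_{ij}>0$, which contradicts (2). Thus all entries are rejected with positive probability, and every suffix is reached with positive probability. Improving a suffix and then sorting would improve the list. ∎

Fix an equilibrium, and let $X_i$ be the outcome of a random tier $i$ doctor. Define her relative *shortfall* and *surplus* by

$$G_i=\mathbb E(1-X_i/v_i)^+,\qquad S_i=\mathbb E(X_i/v_i-1)^+.$$

The next lemma says that a doctor with a good option accepts a substantial shortfall only in exchange for a substantial surplus.

**Lemma 3.2.** *If $p_{ij}\ge b$ for some $j\le i$, then*

$$S_i\ge G_i\Big(Kb-\ln\frac1{G_i}\Big). \tag{6}$$

*Consequently, $G_i-S_i\le e^{-Kb}$ and $2G_i-S_i\le e^{1-Kb}$.*

*Proof.* Fix a list in use. Let $g_n$ and $s_n$ be the shortfall and surplus of its last $n$ entries. Then $1=g_0\ge\dots\ge g_K>0$ and $0=s_0\le\dots\le s_K$, and these $n$ entries have utility $v_i(1-g_n+s_n)$.

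Adding an application to tier $j$ to the last $n-1$ entries gains at least $bv_ig_{n-1}$. By Lemma 3.1,

$$bg_{n-1}\le(g_{n-1}-g_n)+(s_n-s_{n-1}).$$

Dividing by $g_{n-1}$ gives

$$b\le\ln\frac{g_{n-1}}{g_n}+\frac{s_n-s_{n-1}}{g_K}.$$

Summing over $n$ proves (6) for this list. The function $x(Kb+\ln x)$ is convex, so (6) survives averaging over lists. The two consequences follow from $\max_{x>0}x(A-\ln x)=e^{A-1}$. ∎

Theorem 3.1 of [4] states that the equilibrium of a two-tier market is unique. This does not hold in general. Safe applications congest the low tier, which can increase the number of safe applications that other doctors want. We therefore distinguish statements about every equilibrium from statements about some equilibrium.

**Proposition 3.3.** *For $K=3$, there is a two-tier market with two equilibria in which the high doctors use different strategies.*

The proof is in Appendix A.

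## 4 Equilibrium Efficiency

**Theorem 4.1.** *For every $K\ge1$, every equilibrium of every market has loss at most $(2+\ln(K/2))/K$.*

**Theorem 4.2.** *For every $K\ge1$, every equilibrium of a $\gamma$-separated market has loss at most $(e/\gamma)^{64}e^{-L}$, where $L$ is given by (1).*

Both proofs count the doctors who fall below a given tier. Put $Q_0=0$ and

$$Q_\ell=\sum_{i\le\ell}h_i\Pr[X_i<v_\ell]=\sum_{j\le\ell}h_ja_{\ell j}. \tag{7}$$

The two sums agree because the first $\ell$ tiers contain equally many doctors and hospitals. Write $\bar G=\sum_ih_iv_iG_i/V$ and $\bar S=\sum_ih_iv_iS_i/V$.

**Lemma 4.3.** *The loss is at most $\bar G-\bar S/2$. Moreover, $\bar S\le\bar G$ and*

$$V\bar G=\sum_\ell(v_\ell-v_{\ell+1})Q_\ell=\sum_iv_i(Q_i-Q_{i-1}). \tag{8}$$

*Proof.* The doctors receive $V(1-\bar G+\bar S)$ in total. This is at most $V$, so $\bar S\le\bar G$. The hospitals receive $\sum_ih_iv_i\Pr[X_i>0]\ge V(1-\bar G)$, which gives the bound on the loss. Equation (8) follows from

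$$(v_i-X_i)^+=\sum_{\ell\ge i}(v_\ell-v_{\ell+1})\mathbf 1[X_i<v_\ell]$$

and summation by parts. ∎

*Proof of Theorem 4.1.* Let $H_\ell=\sum_{i\le\ell}h_i$ and $\delta=(1+\ln(K/2))/K>0$. Call tier $i$ *open* if $Q_i>\delta H_i$. For an open tier, (7) gives some $j\le i$ with $p_{ij}\ge a_{ij}>\delta$. By Lemma 3.2,

$$G_i\le\frac{S_i}2+\frac{e^{1-K\delta}}2=\frac{S_i}2+\frac1K.$$

Given $\ell$, let $\ell'\le\ell$ be the last tier that is not open, or $0$ if there is none. The doctors of the first $\ell'$ tiers contribute at most $Q_{\ell'}\le\delta H_\ell$ to $Q_\ell$. Therefore

$$Q_\ell\le\delta H_\ell+\sum_{\text{open }i\le\ell}h_i\Pr[X_i<v_\ell].$$

Multiplying by $v_\ell-v_{\ell+1}$ and summing over $\ell$ gives

$$V\bar G\le\delta V+\sum_{\text{open }i}h_iv_iG_i\le V\Big(\delta+\frac{\bar S}2+\frac1K\Big).$$

By Lemma 4.3, the loss is at most $\delta+1/K$. ∎

*Proof sketch of Theorem 4.2.* By (8), $\bar G$ is a weighted average of the quantities $c_i=(Q_i-Q_{i-1})/h_i$. Separation forces $G_i\ge\gamma c_i$. When $c_i$ is well above $e^{-L}$, we use Lemma 3.2 to bound $c_i$ by a combination of $G_i$ and $S_i$ whose coefficients sum to less than one. Since $\bar S\le\bar G$, averaging then bounds $\bar G$. Appendix B gives the full proof.

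The same appendix proves a bound in terms of the number of tiers.

**Proposition 4.4.** *Every equilibrium of a $\gamma$-separated market with $m$ tiers has loss at most $(3K/\gamma)^me^{-\sqrt K}$.*

## 5 Properties of the Worst Equilibria

**Effect of reach applications.** We first explain (1) informally. Consider a tier of mass and value $1$, with safe hospitals of value $1-\gamma$ just below it. To leave a fraction $e^{-\lambda}$ of its hospitals vacant, its doctors need about $\lambda^2$ applications within the tier. The marginal one is worth about $\gamma e^{-\lambda}/\lambda$.

Suppose that the remaining $K-\lambda^2$ applications compete for a few much better vacancies of total value $R$. Each is worth about $R/(K-\lambda^2)$. Equating the marginal values gives

$$e^{-\lambda}\approx\frac{\lambda}{\gamma(K-\lambda^2)}\,R.$$

The multiplier exceeds one exactly when $\lambda>L$. This suggests that vacancies can grow down the market until they reach $e^{-L}$.

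**Theorem 5.1.** *There is an absolute constant $c>0$ such that, for all $K\ge1$ and $\gamma\in(0,1)$, some $\gamma$-separated market with $O(\sqrt K(L+1))$ tiers has loss at least*

$$c\min\Big\{e^{-L},\frac1{K(L+2)}\Big\}$$

*in every equilibrium.*

**Theorem 5.2.** *For all sufficiently large $K$ and all $0<\gamma\le\ln K/(2K)$, some $\gamma$-separated market with $O(\sqrt K)$ tiers has a pure equilibrium with loss at least*

$$\frac{\ln K-O(\ln\ln K)}K-\gamma.$$

*Proof sketch.* Both markets consist of blocks. A block has a main tier and a smaller safe tier worth $1-\gamma$ times as much. Each block has many more positions than the one above it, and each position is worth much less.

For Theorem 5.1, the blocks have equal total value, and exchange comparisons show that vacancies must grow from block to block. For Theorem 5.2, we tune the values so that each block leaves about a $\ln K/K$ fraction of its main tier vacant. The total values of the blocks then grow geometrically, so the initial tier becomes negligible. Appendix C gives both proofs in full.

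**Effect on the required list length.** We can now answer the question of the introduction.

**Theorem 5.3.** *There are absolute constants $C,\varepsilon_0>0$ such that the following holds for all $\gamma\in(0,1)$ and $0<\varepsilon<\varepsilon_0$. Put $\Lambda=\ln(1/\varepsilon)$ and*

$$\Phi=\Lambda^2+\frac{\Lambda}{\max\{\gamma,\varepsilon\}}.$$

*If $K\ge C\Phi$, then $\mathrm{Loss}(K,\gamma)\le\varepsilon$. If $K\le\Phi/16$, then $\mathrm{Loss}(K,\gamma)>\varepsilon$.*

*Proof.* Take $C=66^2$ and $\varepsilon_0$ small. Suppose that $K\ge C\Phi$. If $\gamma\le\varepsilon$, then $K\ge C\Lambda/\varepsilon$, and Theorem 4.1 gives loss at most $\varepsilon$. If $\gamma>\varepsilon$, then (1) gives $L\ge66\Lambda$, and Theorem 4.2 gives loss at most $e^{64}\varepsilon^2\le\varepsilon$.

Now suppose that $K\le\Phi/16$, so that $L\le\Lambda/4$. If $K\le\varepsilon^{-1/2}$, Theorem 5.1 gives loss at least $c\min\{\varepsilon^{1/4},\varepsilon^{1/2}/(\Lambda+2)\}>\varepsilon$.

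If $K>\varepsilon^{-1/2}$, then $\Lambda<2\ln K$ and $\Lambda^2/16\le K/2$. It follows that

$$\max\{\gamma,\varepsilon\}\le\frac{\Lambda}{8K}\le\frac{\ln K}{4K}.$$

Theorem 5.2 now gives loss at least $(3/4-o(1))\ln K/K>\varepsilon$. ∎

## 6 Conclusion

In large markets with balanced tiers, the list length needed in the worst case is governed by the gap between consecutive tiers. With a fixed gap, selfish doctors need lists of the same order as doctors confined to their own tier. With small gaps, reach and safe applications reinforce each other, and much longer lists can be necessary.

Our bounds leave a polynomial factor undetermined, which matters when $\gamma$ is a large constant times $\ln K/K$. It would also be useful to know how large a finite market must be for a cascade to appear. Some balance assumption is necessary, since [4] shows that the price of anarchy is unbounded without one.

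# Appendix

## A Proof of Proposition 3.3

Take masses $1,r$ and values $v,1$, with $r$ large. Let the high doctors use the list $(1,2,2)$ with probability $x\in[0.2,1]$, and $(2,2,2)$ otherwise. Then $\lambda_{11}=x$ and $p:=p_{11}=\varphi(x)$. With $\mu=\lambda_{12}$ and $\omega=1-\varphi(\mu)$, equation (3) reads

$$r\mu=(1-x)(1+\omega+\omega^2)+x(1-p)(1+\omega).$$

The right side is bounded and Lipschitz in $\mu$, uniformly in $x$. For large $r$ there is therefore a unique solution, continuous in $x$. As $r\to\infty$, we have $r\mu\to1-xp=e^{-x}$ and $2r\omega\to e^{-x}$, uniformly in $x$.

Increasing the number of high applications from $k$ to $k+1$ changes a high doctor's utility by

$$(1-p)^k\big[(v-1)p-\omega^{2-k}(1-\omega-p)\big].$$

For large $r$ we have $1-\omega>p$, so the bracket decreases in $k$. Both prescribed lists are thus optimal if

$$v-1=\omega^2\Big(\frac{1-\omega}p-1\Big). \tag{9}$$

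Multiplied by $4r^2$, the right side tends to $\psi(x)=e^{-2x}(1/\varphi(x)-1)$. Direct evaluation gives $\psi(0.2)<0.07$, $\psi(0.5)>0.099$ and $\psi(1)<0.08$. For $v=1+0.09/(4r^2)$ and large $r$, equation (9) therefore has one solution in $(0.2,0.5)$ and another in $(0.5,1)$.

The high doctors' conditions do not involve the low doctors. Applying the fixed-point argument of Lemma 3.1 to the low doctors extends each solution to an equilibrium. ∎

## B Proofs on Efficiency of Equilibrium

Put $F_i=\Pr[X_i<v_i]$ and $c_i=(Q_i-Q_{i-1})/h_i$. The first expression in (7) shows that $Q_i-Q_{i-1}$ equals $h_iF_i$ minus the mass of higher-tier doctors matched in tier $i$. That mass is $h_i(1-a_{i-1,i})$. The second expression gives $Q_i-Q_{i-1}\le h_ia_{ii}$. Together with separation, this yields

$$a_{i-1,i}=1-F_i+c_i,\qquad c_i\le F_i,\qquad c_i\le a_{ii},\qquad G_i\ge\gamma F_i. \tag{10}$$

**Proof of Theorem 4.2.** Let $g=\ln(e/\gamma)\ge1$. The claimed bound is trivial if $L<64g$, so assume that $L\ge64g$. Set

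$$\beta=\frac{4g}L\le\frac1{16},\qquad \delta=e^{16g-L}=e^{-(1-4\beta)L}.$$

We claim that every tier satisfies

$$c_i\le\delta+\beta G_i+\frac{S_i}{1+\gamma+2\beta}. \tag{11}$$

Drop the subscripts and write $p=p_{ii}$. We may assume that $c>\delta$ and $c>\beta G$, and it then suffices to prove $S\ge(1+\gamma+2\beta)c$. Note that $1+\gamma+2\beta\le17/8$.

The integral in (2) is increasing in $a_{ii}$, so (10) gives

$$p\ge c,\qquad\text{and, if }F<1,\qquad p\ge\frac{1-F}{\ln((1-F+c)/c)}\ge\frac{1-F}{\ln(1/c)}.$$

Also $G\ge\gamma c>\gamma\delta$, so $\ln(1/G)\le L-1$. We apply (6) with $b=p$ in three cases, using $K/L=L+1/\gamma$.

*Case 1: $F\le\beta$.* Here

$$Kp\ge\frac{1-\beta}{1-4\beta}\cdot\frac KL\ge(1+2\beta)\Big(L+\frac1\gamma\Big).$$

Hence $S\ge\gamma c\,\big(1+(1+2\beta)/\gamma\big)=(1+\gamma+2\beta)c$.

*Case 2: $\beta<F<1/2$.* Now $c>\beta\gamma F>\beta^2\gamma$. Since $1+2\ln(y/4)\le y/8$ for $y\ge64$,

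$$\ln\frac1c\le g+2\ln\frac L{4g}\le g\Big(1+2\ln\frac L{4g}\Big)\le\frac L8.$$

Thus $Kp\ge4K/L=4L+4/\gamma$, and $S\ge4c$.

*Case 3: $F\ge1/2$.* Now $G\ge\gamma/2$, so $\ln(1/G)\le g$. Since $\gamma K\ge L$, we have $Kc>\beta\gamma K/2\ge2g$. Thus

$$S\ge G(Kc-g)\ge\frac{\gamma Kc}4\ge\frac{Lc}4\ge16c.$$

This proves (11). Average it with weights $h_iv_i/V$, using (8) and $\bar S\le\bar G$. Since

$$1-\beta-\frac1{1+\gamma+2\beta}=\frac{\gamma(1-\beta)+\beta(1-2\beta)}{1+\gamma+2\beta}\ge\frac{15\gamma}{34}\ge\frac\gamma e,$$

we obtain $\bar G\le(e/\gamma)\delta=(e/\gamma)^{17}e^{-L}$. Lemma 4.3 completes the proof. ∎

**Proof of Proposition 4.4.** Let $Z_i=\sum_{j\le i}h_jv_ja_{jj}$. By (8) and (10), $V\bar G\le Z_m$. The higher-tier hospitals available to tier $i$ have mass $Q_{i-1}$ and total value at most $Z_{i-1}$. Hence

$$v_iQ_{i-1}\le Z_{i-1},\qquad h_iv_iS_i\le Z_{i-1}.$$

If $a_{i-1,i}<1-1/K$, then $h_i/K\le Q_{i-1}$, so $h_iv_ia_{ii}\le KZ_{i-1}$. If $\lambda_{ii}\ge\sqrt K$, then $a_{ii}\le e^{-\sqrt K}$.

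If neither condition holds, then $Kp_{ii}\ge(K-1)/(1+\sqrt K)=\sqrt K-1$, and Lemma 3.2 gives $G_i\le S_i+e^{1-\sqrt K}$. Using $h_ia_{ii}\le Q_i\le Q_{i-1}+h_iG_i/\gamma$, we get

$$h_iv_ia_{ii}\le(1+1/\gamma)Z_{i-1}+h_iv_ie^{1-\sqrt K}/\gamma.$$

In all cases, $Z_i\le(3K/\gamma)(Z_{i-1}+h_iv_ie^{-\sqrt K})$. Induction gives $Z_m\le(3K/\gamma)^me^{-\sqrt K}V$. ∎

## C Appendix to Section 5

### C.1 Proof of Theorem 5.1

If $\gamma>1/2$, then $\sqrt K\le L+1$, and a single tier has loss at least $e^{-L-2}$ by (4). Assume that $\gamma\le1/2$, and put

$$\theta=\min\Big\{e^{-L-5},\frac1{2K(L+2)}\Big\},\qquad T=\big\lceil(\sqrt K+3)(L+2)\big\rceil.$$

There are $2T$ blocks. Block $t$ consists of two tiers:

- $A_t$, with mass $\eta^{-t}$ and value $\eta^t$;
- $B_t$, with mass $2\theta\eta^{-t}$ and value $(1-\gamma)\eta^t$.

Here $\eta>0$ is sufficiently small in terms of $K$ and $\gamma$, and we write $\xi=8T\eta$. The market is $\gamma$-separated and $V\le4T$.

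Fix any equilibrium. Let $R_t$ be the fraction of $A_t$ hospitals not taken by doctors of blocks $1,\dots,t$. When considering block $t$, rescale so that $A_t$ has mass and value $1$. This leaves $V$ unchanged. Earlier blocks then have total mass at most $3\eta$ and values at least $1/(2\eta)$. Later blocks have values at most $\eta$.

*Step 1: no doctor applies to a later block.* The doctors of the first $t$ blocks have mass at most $2$. By (2) and (3), an application from block $t$ to $A_t$ succeeds with probability at least $e^{-2K}>\eta$. By Lemma 3.1, the last entry of a list therefore cannot lie in a later block. Lists are sorted, so no entry does.

*Step 2: filling a tier takes many applications.* Let $\lambda$ be the intensity of proposals from $A_t$ to $A_t$, and put $u=e^{-\lambda}$. By Step 1, their acceptance probability is $p=\varphi(\lambda)$. The $B_t$ doctors add intensity at most $2K\theta$, so

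$$R_t\ge ue^{-1/(L+2)}. \tag{12}$$

All lists used by $A_t$ doctors have the same utility, which is at most $V\le4T$. Each therefore yields a match in an earlier block with probability at most $\xi$. If such a list has $k$ entries in $A_t$, the probability $F$ that its outcome is below $1$ satisfies

$$F\ge(1-\xi)(1-p)^k. \tag{13}$$

The average of $F$ is at most $u$, because a mass $1-u$ of these doctors is matched in $A_t$. Let $\bar k$ be the average of $k$. Jensen's inequality gives $e^{-\lambda}\ge(1-\xi)(1-p)^{\bar k}$. If $\lambda\ge3$, then (4) and the smallness of $\xi$ give

$$\bar k\ge(\lambda-\tfrac12)(\lambda-1)\ge(\lambda-1)^2+1. \tag{14}$$

In particular, $\lambda\le\sqrt K+2$ always holds, and so $R_1\ge e^{-\sqrt K-3}$.

*Step 3: small vacancies grow.* Suppose that $t\ge2$ and $u<\theta$, so $\lambda>L+5$. Choose a list used by $A_t$ doctors with $F\le u$. By (13), it has an entry in $A_t$. Delete one such entry, and let $Y$ be the outcome of the rest. Then $\Pr[Y<1]=F/(1-p)$, so restoring the entry gains

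$$M=p\,\mathbb E(1-Y)^+\le\frac{p\gamma u}{1-p}+p(1-\gamma)\Pr[Y=0].$$

No replacement entry can gain more than $M$.

First consider a replacement in $B_t$. The $A_t$ doctors take a mass at most $u<\theta$ of its hospitals, so its acceptance probability is at least $1/2$. Hence $(1-\gamma)\Pr[Y=0]\le2M$. Since $p\le1/\lambda$,

$$M\le\frac{p\gamma u}{(1-p)(1-2p)}\le\frac{\gamma u}{\lambda-3}\le\frac{\gamma u}{L+2}. \tag{15}$$

Next consider a replacement in $A_{t-1}$, which has mass $\eta$ and value $1/\eta$. By (14) and (1), the $A_t$ doctors list on average at most $K-\bar k\le L/\gamma-1$ hospitals there. Its acceptance probability is thus at least

$$\frac{R_{t-1}}{1+(L/\gamma-1)/\eta}\ge\frac{\eta\gamma R_{t-1}}L.$$

Since $\mathbb EY\le4T$, it follows that

$$M\ge\frac{\eta\gamma R_{t-1}}L\Big(\frac1\eta-4T\Big)\ge(1-\xi)\frac{\gamma R_{t-1}}L. \tag{16}$$

We have $\ln(1+2/L)>2/(L+2)$. For small enough $\eta$, (15) and (16) therefore give

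$$u\ge(1-\xi)(1+2/L)R_{t-1}\ge e^{2/(L+2)}R_{t-1}.$$

*Step 4: the loss.* Combining Step 3 with (12), and including the case $u\ge\theta$, we have for all $t\ge2$

$$R_t\ge\min\{\theta/2,\ e^{1/(L+2)}R_{t-1}\}.$$

The bound on $R_1$ and the choice of $T$ give $R_t\ge\theta/2$ for all $t>T$.

Each such block is balanced. At most a mass $3\eta$ of its doctors is matched in earlier blocks, and none in later blocks. Hence a mass at least $R_t-3\eta\ge\theta/3$ is unmatched, and these doctors have value at least $1/2$. The loss is at least $(T\theta/6)/(2V)\ge\theta/48$. ∎

### C.2 Proof of Theorem 5.2

We may assume that $\gamma\ge1/K$, since the market for $\gamma=1/K$ also serves for smaller $\gamma$. All asymptotics below are as $K\to\infty$, uniformly in $\gamma$ and in the block index. Put

$$r=\frac1{\ln K},\qquad \rho=\frac{\ln K}{\gamma K}\in[2,\ln K],\qquad y=\frac{\ln K-3\ln\ln K}K.$$

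By (4) and the monotonicity of $\kappa(\lambda)/\lambda$, we have $\kappa(\lambda+s)-\kappa(\lambda)\ge s(\lambda-1)$ for $s\ge0$. We can therefore increase $\ln(1/y)$ by $O(1/\ln K)$ to a number $\lambda^*$ for which $k=\kappa(\lambda^*)$ is an integer. Put $u=e^{-\lambda^*}$ and $N=K-k-2$. Then

$$y-O(1/K)\le u\le y,\qquad k=O(\ln^2K),\qquad N\sim K.$$

The tiers are $A_0,A_1,B_1,\dots,A_J,B_J$, where $J=\lceil2\sqrt K\rceil$. Tier $A_t$ has mass $K^{2t}$ and value $w_t$. Tier $B_t$ has mass $rK^{2t}$ and value $(1-\gamma)w_t$. We choose the $w_t$ below. The prescribed lists are as follows:

- Doctors of $A_0$ and of each $B_t$ list only their own tier.
- For $t\ge1$, doctors of $A_t$ list $N$ hospitals in $A_{t-1}$, then $k$ in $A_t$, then two in $B_t$.

**Acceptance probabilities.** Equations (2) and (3) do not involve the values, so we solve them first, from the top down. Each is a continuous fixed-point equation for one intensity with a bounded nonnegative right side, and so has a solution.

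Let $u_t$ be the fraction of $A_t$ hospitals not taken by $A_t$ doctors. By (4), $u_0$ is within a factor $e$ of $e^{-\sqrt K}$. Fix $t\ge1$ and assume inductively that $u_{t-1}\le2u$.

*From $A_t$ to $A_{t-1}$.* The intensity $\nu$ and acceptance probability $\pi=u_{t-1}\varphi(\nu)$ satisfy $\nu=K^2\sum_{n=0}^{N-1}(1-\pi)^n$. The probability of a match in $A_{t-1}$ is

$$\zeta=1-(1-\pi)^N=\frac{u_{t-1}(1-e^{-\nu})}{K^2}\le\frac{2u}{K^2}.$$

Hence $\nu\sim K^3$ and $\pi\sim u_{t-1}/K^3$.

*From $A_t$ to $A_t$.* The equation for the intensity $\lambda$ is

$$e^{-\lambda}-\zeta=(1-\zeta)(1-\varphi(\lambda))^k.$$

The left side is at most the right side when $e^{-\lambda}=u$, and at least the right side when $e^{-\lambda}=u+\zeta$. Choose a solution with $u_t=e^{-\lambda}\in[u,u+\zeta]$, which continues the induction. Then $p:=\varphi(\lambda)\sim1/\ln K$ and $(1-p)^k\sim u$.

*From $A_t$ to $B_t$.* The intensity $\mu$ and rejection probability $\omega=1-\varphi(\mu)$ satisfy $r\mu=(u_t-\zeta)(1+\omega)$. Thus $\mu\sim\ln^2K/K$ and $\omega\sim\mu/2$.

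*From $B_t$ to $B_t$.* Let the intensity be $\lambda'$ and the acceptance probability be $q=e^{-\mu}\varphi(\lambda')$. Counting matches gives

$$z:=(1-q)^K=1-e^{-\mu}+e^{-\mu-\lambda'}.$$

Since $z\ge1/K$, we have $q\le\ln K/K$. Together with $q\ge e^{-\mu}/(1+\lambda')$, this gives $\lambda'\ge K/(2\ln K)$. Consequently

$$z\sim\frac{\ln^2K}K,\qquad q=\frac{\ln K-2\ln\ln K+o(1)}K\ge u_t+\frac1K. \tag{17}$$

**Values.** For block $t$, put

$$D^*=(1-p)^k\big(\gamma+(1-\gamma)\omega^2\big)\sim u\gamma,\qquad \tau=(p-\pi)D^*\sim\frac{u\gamma}{\ln K}\sim\frac\gamma K.$$

Set $w_0=1$, and define $w_t$ by $\pi(w_{t-1}/w_t-1)=\tau$. Then

$$\frac{w_{t-1}}{w_t}\sim\frac{K^2}\rho\cdot\frac u{u_{t-1}}. \tag{18}$$

These ratios are at least $K^2/(2\ln K)$, so the market is $\gamma$-separated. Also $w_0/w_J=e^{O(\sqrt K\ln K)}$.

**Best responses.** Normalize $w_t=1$. We build each list backwards and check that every prescribed entry maximizes the gain in (5).

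A later block has values at most $2\ln K/K^2$. This is less than the utility of the prescribed last entry alone, so such a block is never preferred. This also settles the case of $A_0$.

Consider a higher tier, other than $A_{t-1}$ for an $A_t$ doctor and other than $A_t$ for a $B_t$ doctor. It has already received proposals of intensity at least $K/(2\ln K)$. An application there gains at most

$$e^{-K/(2\ln K)+O(\sqrt K\ln K)}<K^{-3}.$$

Every prescribed gain below exceeds $K^{-3}$, so these tiers can be ignored as well.

*Doctors of $B_t$.* Their last $n$ entries have utility $(1-\gamma)(1-x)$, where $x=(1-q)^n\ge z$. Another entry in $B_t$ gains $q(1-\gamma)x>K^{-3}$. An entry in $A_t$ gains $u_t(\gamma+(1-\gamma)x)$. The first gain is larger, because (17) and $\gamma\le\ln K/(2K)$ give

$$(q-u_t)(1-\gamma)x\ge(1-o(1))\frac{\ln^2K}{K^2}>u_t\gamma.$$

*Doctors of $A_t$.* Write the utility of the entries chosen so far as $1-D$. The gains from $B_t$, $A_t$ and $A_{t-1}$ are, respectively,

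$$(1-\omega)(D-\gamma),\qquad pD,\qquad \tau+\pi D.$$

The second is at least the third exactly when $D\ge D^*$. The first is at least the second exactly when

$$D-\gamma\ge\frac{p\gamma}{1-\omega-p}\sim\frac\gamma{\ln K}.$$

After $n$ entries in $B_t$ we have $D-\gamma=(1-\gamma)\omega^n$. Since $\omega^2\ll\gamma/\ln K\ll\omega$, the recursion selects exactly two such entries. Each entry in $A_t$ then multiplies $D$ by $1-p$, and after $k$ of them $D=D^*$. From that point on, $A_{t-1}$ is optimal.

The gains before that point are at least $\tau$. The later gains are $(\tau+\pi D^*)(1-\pi)^n\ge(1-\zeta)\tau>K^{-3}$ for $0\le n<N$. The prescribed lists therefore form an equilibrium.

**The loss.** Let $W_t=K^{2t}w_t$ and $W=\sum_{t=1}^JW_t$. By (18), $W_1\ge u_0\ge e^{-\sqrt K-1}$, and $W_t/W_{t-1}\sim\rho\ge2$ for $t\ge2$. Hence

$$W\ge1.9^{J-1}e^{-\sqrt K-1}\ge K,\qquad W_J\ge(1-2/\rho)W.$$

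In particular, $V\le1+(1+r)W=(1+O(1/\ln K))W$.

The doctors of block $t$ leave a mass $u_tK^{2t}$ of $A_t$ hospitals untaken, and only a mass $\zeta K^{2t}$ of them is matched outside the block. By balance, the unmatched doctors of the block have total value at least $(1-\gamma)(u_t-\zeta)W_t$. In addition, hospitals of $A_J$ with total value at least $uW_J$ stay vacant. The loss is therefore at least

$$\frac{(1-\gamma)(1-2/K^2)uW+uW_J}{2V}\ge u-\frac u\rho-O\Big(\frac1K\Big).$$

Since $u/\rho\le\gamma$, this is at least $(\ln K-3\ln\ln K-O(1))/K-\gamma$. ∎
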